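\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tp}{top}

\title{Convergence Time of the Federated Network Effects Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning (FL) works only if clients choose to take part, and the value of taking part depends on who else does. Hu, Ngo, Zheng, Smith and Wu modeled this as a network effects game and argued that best responses reach an equilibrium when utility grows with the number of pooled samples. Their proof covers clients who all update together and ignore the effect of their own data. In this work, we remove both restrictions and bound the convergence time in terms of the number of clients $M$, for arbitrary sample sizes, costs and non-decreasing utilities. When clients update one at a time, in any order, an exact equilibrium is reached within $M$ rounds. When they all update together, the dynamic may oscillate, but it has period at most two after $2M+2$ steps. When each updates independently with any fixed probability $p\in(0,1)$, an exact equilibrium is reached in expected time polynomial in $M$. Finally, if model quality is an arbitrary monotone function of the coalition, $2M$ rounds of one-at-a-time updates suffice, while independent updates can take $e^{\Omega(\sqrt M)}$ steps. All three linear bounds have the optimal leading constant.
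\end{abstract}

\section{Introduction}
In Federated Learning (FL), clients train a shared model while keeping their data local. A client who participates pays a cost in computation, communication and privacy, and receives a model whose quality depends on the other participants. Each arrival or departure can therefore cause further ones. A server needs to know whether this process stops, and how long it takes.

\citet{hu} formalized the process as a network effects game. Their general convergence result (their Theorem 12) states that clients who best respond to a utility oracle reach an equilibrium, provided utility is non-decreasing in the number of pooled samples. It leaves three issues open. First, all clients update at every step, whereas FL servers usually contact a random sample. Second, model quality can depend on which data are pooled as well as on how much. Third, their protocol tells an outsider the utility of the coalition \emph{with its own data added}, but their proof uses the utility of the current coalition. The difference matters. Take two clients with $1$ and $2$ samples, each of whom needs $3$ pooled samples to cover its cost. If they count their own data, the coalition alternates between $\{1\}$ and $\{2\}$ forever.

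General results on aggregative games and threshold networks recover qualitative convergence statements. The time bounds we know of, however, grow with the sample sizes, require equal sizes, or concern approximate equilibria among small players. In this work, we prove bounds without these restrictions. \textbf{Our contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item We show that every \emph{orderly} run reaches an exact equilibrium within $M$ rounds, where a round is a period in which every client is contacted. Orderly runs include all one-at-a-time schedules and the dynamic analyzed by \citet{hu}. The bound is attained, and it holds even though a run can contain exponentially many moves.
\item We extend convergence from sample counts to any monotone measure of model quality. The worst case is then $(2-o(1))M$ rounds.
\item For the protocol as \citet{hu} state it, we show that the worst-case time to reach a cycle of period at most two is $2M\pm O(1)$.
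\item Our main technical result is that client sampling removes these cycles in polynomial time. For every fixed sampling probability $p\in(0,1)$, the expected time to an exact equilibrium is polynomial in $M$, uniformly in the sample sizes. We also show that this fails for general monotone quality.
\end{itemize}

\section{Related work}
\paragraph{Incentives in federated learning.}
Our model is that of \citet{hu}, whose mean estimation problem builds on \citet{donahue}. The closest later work on participation dynamics is \citet{yi}. For clients with equal sample sizes and evenly spaced means, they show that a simultaneous myopic rule reaches a neighborhood of equilibrium in finite time. \citet{procaccia} show that pure equilibria can fail to exist among heterogeneous PAC learners, and \citet{li} design mechanisms for non-monotone network effects. We keep monotonicity and ask how fast the dynamic converges without intervention.

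\paragraph{Aggregative games.}
\citet{kukushkin} proved that one-at-a-time best responses terminate in finite games with additive aggregation and strategic complements. When all members rank coalitions by a common quality, termination follows from the lexicographic potential used for hedonic games with a common ranking \citep{caskurlu}. Thus termination of one-at-a-time updates is known, and our contribution is the sharp number of rounds. \citet{babichenko} gives a best-reply dynamic that reaches approximate equilibria in quasi-linearly many steps when each player has small influence. Our equilibria are exact, and one client may hold most of the data.

\paragraph{Threshold networks.}
With sample sizes $n_i$, the game is a symmetric threshold network with weights $n_in_j$. That simultaneous updates eventually have period at most two is therefore a case of the theorem of \citet{goles}. Energy arguments bound the transient in terms of the total weight \citep{goles85,spencer}. \citet{adam} give a quadratic bound for unweighted graphs and report a linear bound for the unweighted complete graph, which corresponds to equal sample sizes. \citet{ramazi} prove almost sure convergence under random partial updates. Simultaneous moves can lower the usual potential, so that potential does not give a polynomial bound for a constant sampling probability. To our knowledge, the bounds below are the first polynomial bounds for arbitrary sample sizes that do not depend on those sizes.

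\paragraph{Tools.}
Lemma~\ref{lem:mono} is the standard monotone iteration argument \citep{topkis}. Lemma~\ref{lem:fourth} is an instance of the fourth moment method \citep{berger}, and Lemma~\ref{lem:reverse} is a form of reverse hypercontractivity \citep{mossel}. We include their short proofs.

\section{Problem Formulation and Preliminaries}
In this section, we describe the clients and the ways in which the server may contact them. We then state our two main theorems.

\subsection{Learning Problem Formulation}
There are $M\ge2$ clients, and $[j]=\{1,\dots,j\}$. A coalition $S\subseteq[M]$ trains a model of quality $Q(S)\in\mathbb R$. We assume that $Q$ is \emph{monotone}: $Q(S)\le Q(S')$ whenever $S\subseteq S'$. Clients in $S$ are \emph{members} and the others are \emph{outsiders}.

\paragraph{Utility gain and personal cost.}
Client $i$ has a cost $c_i$ and a utility gain $\phi_i(Q(S))$, where $\phi_i$ is any non-decreasing function. Since $Q$ takes finitely many values, there is a real \emph{threshold} $b_i$ such that $\phi_i(Q(S))\ge c_i$ if and only if $Q(S)\ge b_i$.

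\paragraph{Realization mapping.}
Given the coalition $S$, an \emph{anticipating} client $i$ wants to participate if $Q(S\cup\{i\})\ge b_i$. A \emph{passive} client wants to participate if $Q(S)\ge b_i$. These are the rules in the protocol and in the proof of \citet{hu}, respectively. We allow any mixture of the two types. Let $H(S)$ be the set of clients who want to participate. The map $H$ preserves inclusion.

\paragraph{Additive quality.}
The quality is \emph{additive} if $Q(S)=N(S):=\sum_{i\in S}n_i$ for positive real sizes $n_i$. This covers the utility oracle setting of \citet{hu}. In this case, put $a_i=b_i-n_i$ for an anticipating client and $a_i=b_i$ for a passive one. Then
\begin{equation}\label{eq:ab}
i\in H(S)\iff
\begin{cases}N(S)\ge a_i&\text{if }i\notin S,\\ N(S)\ge b_i&\text{if }i\in S,\end{cases}
\qquad\text{and}\qquad a_i\le b_i\le a_i+n_i .
\end{equation}

\subsection{The Participation Dynamic}
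The initial coalition $S_0$ is arbitrary. At step $t=0,1,\dots$, the server \emph{polls} a set $A_t$ of clients, who best respond simultaneously:
\[
S_{t+1}=(S_t\setminus A_t)\cup(H(S_t)\cap A_t).
\]
We write $N_t=N(S_t)$ in the additive case. A run is divided into consecutive \emph{rounds}, each ending as soon as every client has been polled in it.

\begin{definition}[Equilibrium]
A coalition $S$ is \emph{sustained} if $S\subseteq H(S)$ and \emph{saturated} if $H(S)\subseteq S$. It is an \emph{equilibrium} if it is both.
\end{definition}
An equilibrium is self-fulfilling in the sense of \citet{hu}. If all clients are anticipating, it is also a pure Nash equilibrium.

\begin{definition}[Orderly run]
A step is \emph{orderly} if all clients who move in it are passive, or if they all move in the same direction. A run is orderly if all its steps are.
\end{definition}
Every run of a passive population is orderly, and so is every run that polls one client at a time. The server can also obtain an orderly run with at most two steps per round, by alternately polling all members and all outsiders.

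\begin{theorem}[Convergence with additive quality]\label{thm:add}
Let $Q$ be additive. The following hold for all sizes, thresholds, client types and initial coalitions.
\begin{enumerate}[label=(\alph*)]
\item In every orderly run, the coalition after $M$ rounds is an equilibrium.
\item If all clients are polled at every step, then $S_{t+2}=S_t$ for all $t\ge 2M+2$.
\item If each client is polled at each step independently with probability $p\in(0,1)$, the expected number of steps to reach an equilibrium is at most $M^{C(p)}$, where $C(p)$ depends only on $p$. For $p\le1/2$, it is at most $(M/p)^{C_0}$ for an absolute constant $C_0$.
\end{enumerate}
\end{theorem}

The statement proved by \citet{hu} is the qualitative form of part (a) with all clients passive and $A_t=[M]$. Orderly runs also converge without additivity.

\begin{theorem}[Convergence with monotone quality]\label{thm:gen}
For every monotone $Q$ and every orderly run, the coalition after $2M$ rounds is an equilibrium.
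\end{theorem}

\section{Network Effects in a Mean Estimation Problem}
In this section, we apply Theorem~\ref{thm:add} to the mean estimation problem of \citet{hu} with unequal sample sizes. We then show in the same problem that monotonicity cannot be dropped.

\paragraph{Setup.}
Client $i$ draws $\mu_i\sim\mathcal N(\theta,\sigma^2)$ and then $d_i$ samples from $\mathcal N(\mu_i,1)$. The local averages are independent unbiased estimates of $\theta$, with variances $v_i=\sigma^2+1/d_i$. The utility gain of client $i$ is $v_i$ minus the mean squared error of the coalition's estimate.

If the server weights local averages in proportion to $1/v_i$, this error is $(\sum_{i\in S}1/v_i)^{-1}$. The game is then additive, with $n_i=1/v_i$ and $\phi_i(y)=v_i-1/y$, where $\phi_i(0)=-\infty$. These sizes need not be integers.

\begin{corollary}
In mean estimation with inverse-variance weights, all conclusions of Theorem~\ref{thm:add} hold for arbitrary sample sizes, costs and $\sigma^2$.
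\end{corollary}

\paragraph{Example: weighting by sample size.}
With weights proportional to $d_i$, the error is $\sum_{i\in S}(d_i+\sigma^2d_i^2)/(\sum_{i\in S}d_i)^2$, which is not monotone. Take $\sigma^2=1$ and four anticipating clients with sample sizes $(1,1,1,10)$ and costs $(0.5,\,0.5,\,1.32,\,0.35)$. They accept errors up to $(1.5,\,1.5,\,0.68,\,0.75)$. The coalitions $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,3,4\}$ have errors
\[
1,\qquad \tfrac23,\qquad \tfrac{114}{144}\approx0.792,\qquad \tfrac{116}{169}\approx0.686 .
\]
Starting from $\{1,2\}$, clients $1$ and $2$ never leave. Client $3$ wants to participate exactly when client $4$ is out, and client $4$ exactly when client $3$ is in. Hence no polling rule reaches an equilibrium.

\section{Network Effects in FL with Scheduled Polling}
In this section, we explain the linear bounds and show that they are sharp. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

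\subsection{Convergence in Linearly Many Rounds}
Consider the member with the highest threshold. As long as the coalition is not sustained, this member wants to leave. In an orderly run, nobody with an equal or higher threshold can enter without making the coalition sustained. So the highest threshold falls in every round until the coalition is sustained. With additive quality, the same argument applies at the same time to the outsider with the lowest $a_i$. When all clients update together, we show instead that one of $S_2$ and $S_4$ always contains the other.

The first argument also applies when clients choose how much to contribute. This gives a time bound for the strategic complements case of \citet{kukushkin}, when ties are broken by a monotone rule.

\begin{theorem}[Several participation levels]\label{thm:levels}
Let client $i$ choose $x_i$ from a finite set $X_i\subset\mathbb R$. Suppose clients are polled one at a time, and a polled client moves to $r_i(\sum_{j\ne i}x_j)$, where $r_i:\mathbb R\to X_i$ is non-decreasing. After $\sum_i(|X_i|-1)$ rounds, no client wants to move.
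\end{theorem}

\subsection{Sharpness of the Bounds}
The next theorem matches each linear bound. Its last part shows that the bounds could not have been obtained by counting moves.

\begin{theorem}[Lower bounds]\label{thm:lower}
Each of the following occurs for infinitely many $M$, with anticipating clients.
\begin{enumerate}[label=(\alph*)]
\item With additive quality, a one-at-a-time run needs $M$ rounds.
\item With additive quality and all clients polled at every step, $S_{t+2}\ne S_t$ at $t=2M-8$.
\item With monotone quality, a one-at-a-time run needs $2M-O(\sqrt M)$ rounds.
\item With additive quality, a one-at-a-time run contains at least $2^{M/4}$ moves.
\end{enumerate}
\end{theorem}

\section{Network Effects in FL with Client Sampling}
In this section, we outline the proof of Theorem~\ref{thm:add}(c) and show that it needs additivity. The proofs are in Appendix~\ref{app:random}.

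Under independent polling, a client with a high threshold can join just as others leave, so the highest threshold in the coalition can rise again. Informally, a \emph{surprise} occurs when $N_t$ becomes large enough to attract a client whose threshold exceeds all those recently attracted. We prove two facts. First, if a surprise has probability $q$, then the coalition is sustained one step later with probability at least polynomial in $q$. Second, without surprises the coalition either empties or repeatedly attracts the same top client. Changing $O(\log M)$ polls of that one client then produces a sustained coalition or a surprise. Together these give an inverse-polynomial chance of success in every $O(M\log M)$ steps.

Without additivity, participation can travel around the population in a long-lived wave.

\begin{theorem}[Slow convergence without additivity]\label{thm:wave}
Fix $p\in(0,1)$. For every sufficiently large square $M$, there is a population of anticipating clients with monotone quality, and an initial coalition, for which independent polling takes $e^{\Omega(\sqrt M)}$ expected steps to reach an equilibrium. For $p=1$, there is such a population with a cycle of period $\sqrt M$.
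\end{theorem}

\section{Discussion}
We have bounded the convergence time of the federated network effects game independently of the sample sizes, costs and utility functions. With additive quality, independent client sampling is enough to reach an exact equilibrium in polynomial expected time. With general monotone quality it is not, but a server that polls members and outsiders alternately reaches an equilibrium within $4M$ steps.

The exponent in Theorem~\ref{thm:add}(c) is large, and we do not know whether a near-linear bound holds. Our results also assume that all clients judge the shared model by one quality measure. We have not studied personalized objectives or payments.

\appendix

\section{Appendix: Convergence with Scheduled Polling}\label{app:upper}

\begin{lemma}[Persistence]\label{lem:mono}
If $S_t$ is sustained, then $S_{t+1}\supseteq S_t$ and $S_{t+1}$ is sustained. If $S_t$ is saturated, then $S_{t+1}\subseteq S_t$ and $S_{t+1}$ is saturated.
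\end{lemma}
\begin{proof}
In the first case, $S_t\subseteq S_{t+1}\subseteq H(S_t)\subseteq H(S_{t+1})$. In the second, all inclusions are reversed.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:gen}.}
We first show that the coalition after $M$ rounds is sustained. Suppose it is not. By Lemma~\ref{lem:mono}, no earlier coalition is sustained either. So throughout these rounds $S_t$ is non-empty and
\[
Q(S_t)<\beta_t:=\max_{i\in S_t}b_i .
\]
Every client $i$ who joins at step $t$ satisfies $b_i\le\max\{Q(S_t),Q(S_{t+1})\}$. Indeed, either $i$ is passive, or nobody leaves at this step and $S_t\cup\{i\}\subseteq S_{t+1}$.

Suppose some joiner has $b_i\ge\beta_t$, and take the joiner with the largest threshold. Then $\beta_{t+1}=b_i$, so both $Q(S_t)$ and $Q(S_{t+1})$ are below $b_i$, a contradiction. Hence every joiner has $b_i<\beta_t$, and $\beta_t$ is non-increasing.

Consider a round starting at time $s$. A member with threshold $\beta_s$ wants to leave throughout the round, so it leaves when polled. Nobody with threshold at least $\beta_s$ joins. Thus $\beta$ strictly decreases over each round. It therefore takes $M+1$ distinct values in $\{b_1,\dots,b_M\}$, which is impossible.

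From then on, $S_t$ and $H(S_t)$ only grow. Each round that does not start at an equilibrium adds a client, so $M$ further rounds suffice. \qed

\paragraph{Proof of Theorem~\ref{thm:add}(a).}
We have just shown that the coalition after $M$ rounds is sustained. Suppose it is not saturated. By Lemma~\ref{lem:mono}, throughout these rounds there is an outsider and
\[
N_t\ge\alpha_t:=\min_{i\notin S_t}a_i .
\]
Every client $i$ who leaves at step $t$ satisfies $\min\{N_t,N_{t+1}\}<a_i$. Indeed, either $i$ is passive and $N_t<b_i=a_i$, or nobody joins and $N_{t+1}\le N_t-n_i<a_i$.

Suppose some leaver has $a_i\le\alpha_t$, and take the leaver with the smallest $a_i$. Then $\alpha_{t+1}=a_i$, so both $N_t$ and $N_{t+1}$ are at least $a_i$, a contradiction. Hence every leaver has $a_i>\alpha_t$. Outsiders attaining the minimum join when polled, so $\alpha$ strictly increases over each round. It takes $M+1$ distinct values in $\{a_1,\dots,a_M\}$, which is impossible. \qed

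\paragraph{Proof of Theorem~\ref{thm:add}(b).}
Here $S_{t+1}=H(S_t)$. We claim that if $t\ge2$ and $S_{t-1},S_{t+1}$ are incomparable under inclusion, then one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item some $i\notin S_{t-2}$ has $N_{t-2}\le N_t<b_i\le N_{t-1}$;
\item some $i\in S_{t-2}$ has $N_{t-1}<a_i\le N_t\le N_{t-2}$.
\end{enumerate}
If $N_{t-2}\le N_t$, take $i\in S_{t-1}\setminus S_{t+1}$. This client passed the test in \eqref{eq:ab} at time $t-2$ and failed it at time $t$, so it faced a higher bar at time $t$. Hence $i\notin S_{t-2}$, $i\in S_t$ and $N_t<b_i$. It is a member at both $t-1$ and $t$, so $N_{t-1}\ge b_i$. This is (i).

Otherwise, take $i\in S_{t+1}\setminus S_{t-1}$. This client faced a lower bar at time $t$, so $i\in S_{t-2}$, $i\notin S_t$ and $a_i\le N_t$. It is an outsider at both $t-1$ and $t$, so $N_{t-1}<a_i$. This is (ii).

Now suppose that $S_2,S_4$ are incomparable. Since $H$ preserves inclusion, so are $S_1,S_3$. The claim at $t=2$ shows that $N_2$ lies between $N_0$ and $N_1$. Apply the claim at $t=3$.
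\begin{itemize}
\item In case (i), some $i\notin S_1$ has $N_1<b_i\le N_2$. Then $N_0\ge N_2\ge b_i$, which forces $i\in S_1$.
\item In case (ii), some $i\in S_1$ has $N_2<a_i\le N_1$. Then $N_0\le N_2<a_i$, which forces $i\notin S_1$.
\end{itemize}
Both cases are contradictory, so $S_2$ and $S_4$ are comparable.

Applying $H$ repeatedly, we get $S_t\subseteq S_{t+2}$ for all $t\ge2$, or $S_t\supseteq S_{t+2}$ for all $t\ge2$. The integer $|S_t|+|S_{t+1}|\in[0,2M]$ is therefore monotone for $t\ge2$, and it changes whenever $S_{t+2}\ne S_t$. So $S_{t+2}=S_t$ for some $t\le2M+2$, and this equality persists. \qed

\paragraph{Proof of Theorem~\ref{thm:levels}.}
Let $N=\sum_jx_j$ and $L=\sum_i(|X_i|-1)$. The sets $D_{i,x}=\{y\in\mathbb R:r_i(y-x)<x\}$ are closed downward, so they are totally ordered by inclusion. At most $L$ of them are non-empty. Some client wants to decrease exactly when $N\in D:=\bigcup_iD_{i,x_i}$. Once nobody wants to decrease, this remains true, because the responses are non-decreasing and a client who has just moved is at its response.

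Suppose somebody still wants to decrease after $L$ rounds, so that $N\in D$ throughout. Just after $i$ is polled, $N\notin D_{i,x_i}$. Its new set is then strictly contained in the set of another client, and hence in the previous $D$. So $D$ never grows, and it strictly shrinks over each round. This gives $L+1$ distinct non-empty sets $D_{i,x}$, a contradiction. Negating all actions shows that nobody wants to increase either. \qed

\section{Appendix: Lower Bounds with Scheduled Polling}\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
Let $n_i=1$, $b_i=i+1$ and $S_0=[M]$, and poll in the order $1,\dots,M$. A round that starts at $[j]$ ends at $[j-1]$. The run is not at an equilibrium until the coalition is empty. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Let $m=M-2\ge2$ and $L=m+3$. Small clients $i\in[m]$ have size $1$ and $a_i=L+i+1$. Two large clients have sizes $L$ and $L+2$, and both have $a=L$. Start with all small clients and the large client of size $L$.

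Whenever exactly one large client is a member, $L\le N_t<2L$, so the two large clients swap at every step. By \eqref{eq:ab}, an even step changes the set of small members from $[j]$ to $[j-2]$ if $j\ge2$. An odd step changes it from $[j]$ to $[j+1]$ if $j<m$. Thus the small members at time $2r$ are $[m-r]$ for $r\le m-1$. In particular, $S_{2m-2}\ne S_{2m-4}$. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}(c).}
Take $m$ main clients with thresholds $b_i=i+1$. Choose five distinct primes $\pi_0,\dots,\pi_4$ that exceed $\sqrt{m+2}$ and are $O(\sqrt m)$. Add a \emph{clock} client with threshold $1$ for each pair $(g,r)$ with $0\le g\le 4$ and $0\le r<\pi_g$. Then $M=m+O(\sqrt m)$.

For $0\le j\le m+2$, let $e_j=(g,\,j\bmod\pi_g)$ with $g=j\bmod5$. For $0\le j\le m$, let $K_j=\{e_j,e_{j+1},e_{j+2}\}$. We claim that
\begin{equation}\label{eq:clock}
\{e_j,e_{j+1}\}\subseteq K_l\quad\Longrightarrow\quad l\in\{j-1,j\}.
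\end{equation}
Indeed, suppose $e_j=e_s$ and $e_{j+1}=e_{s'}$ with $s,s'\in\{l,l+1,l+2\}$. Then $s'-s\equiv1\pmod5$, so $s'=s+1$. Also $s\equiv j$ modulo two of the primes, so $s=j$.

Let $Q(S)$ be the largest of the following numbers: zero, each $j$ with $[j]\cup K_j\subseteq S$, and each $j+1$ with $[j]\cup K_0\subseteq S$. Here $0\le j\le m$. This function is monotone.

Start at $[m]\cup K_m$. At $[j]\cup K_j$ with $j\ge1$, the quality is $j$, and we run the following round.
\begin{enumerate}
\item Poll $e_j$, $e_{j+1}$ and all main clients except $j$. Nobody moves.
\item Poll $j$, who leaves. The quality is now $0$. Poll $e_{j+2}$, who also leaves.
\item Poll the remaining clock clients except $e_{j-1}$. By \eqref{eq:clock}, none joins.
\item Poll $e_{j-1}$, who joins because $Q([j-1]\cup K_{j-1})\ge1$.
\end{enumerate}
After $m$ rounds, the coalition is $K_0$, and its members never leave. From now on, main client $i$ wants to participate exactly when $[i-1]\subseteq S$. Polling the main clients in decreasing order admits one per round. The run needs $2m$ rounds in total. \qed

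\paragraph{Proof of Theorem~\ref{thm:lower}(d).}
Measure $N$ and all thresholds relative to the initial value of $N$. A \emph{swing} is a part of a run in which $N$ takes a marked positive value, later a marked negative value, and finally the value $0$. We construct a run of $4(k+1)$ clients with $2^k$ consecutive swings, in which no move is decided by an equality.

For $k=0$, use four clients of size $1$ with extreme thresholds. One joins, two leave and one joins.

Given the run for $k$, choose $\lambda>0$ smaller than the margin of every move and the absolute value of every marked value. Add four clients of size $\epsilon=\lambda/10$. Two \emph{high} clients start outside with $a=\lambda/2$, and two \emph{low} clients start inside with $a=-\lambda/2$. They shift $N$ by at most $2\epsilon$, so all old moves remain valid and strict.

In each old swing, let both high clients join at the marked positive value, and let both low clients leave at the marked negative value. The swing still ends at $0$. Then let one low client join, both high clients leave, and the other low client join. These moves are valid and strict, and they take $N$ through $\epsilon,0,-\epsilon,0$. They form a new swing and restore the four clients to their initial states. The number of swings doubles. Each swing has at least two moves, so there are at least $2^{k+1}=2^{M/4}$ moves. \qed

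\section{Appendix: FL with Client Sampling}\label{app:random}

\subsection{Two Probability Estimates}

\begin{lemma}\label{lem:fourth}
Let $\zeta_i$ be independent Bernoulli variables with mean $\rho\in(0,1)$. For all real $u_i$, we have $\Pr[\sum_iu_i\zeta_i\ge\rho\sum_iu_i]\ge\rho(1-\rho)/8$.
\end{lemma}
\begin{proof}
Let $Y=\sum_iu_i(\zeta_i-\rho)$, $v=\rho(1-\rho)\le1/4$ and $s^2=\E Y^2$. We may assume $s>0$. We have $\E Y^4\le3s^4+v\sum_iu_i^4\le2s^4/v$. By H\"older's inequality, $(\E|Y|)^2\ge s^6/\E Y^4\ge vs^2/2$. Finally, $\E|Y|/2=\E\max\{Y,0\}\le s\Pr[Y>0]^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:reverse}
Let $(X_i,Y_i)_{i\le n}$ be independent pairs of bits, each taking all four values with probability at least $\kappa>0$. Let $C=1+\lceil2/\kappa^3\rceil$. For all $\mathcal A,\mathcal B\subseteq\{0,1\}^n$,
\[
\Pr[X\in\mathcal A,\ Y\in\mathcal B]\ge\big(\Pr[X\in\mathcal A]\Pr[Y\in\mathcal B]\big)^C .
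\]
\end{lemma}
\begin{proof}
We show that $\E[f(X)^Cg(Y)^C]\ge(\E f(X)\,\E g(Y))^C$ for all $f,g\ge0$. By conditioning on the last pair and using induction, it suffices to treat $n=1$.

Normalize so that $\E f=\E g=1$, and put $d=(\max f-1)+(\max g-1)$. Then $|f-1|$ and $|g-1|$ are at most $d/\kappa$, so $\E[fg]\ge1-d^2/\kappa^2$. With probability at least $\kappa$, both functions attain their maxima, and then $fg\ge1+d$. For $x\ge0$ we have $x^C\ge1+C(x-1)$, and for $x\ge1$ we may add $\binom C2(x-1)^2$ to the right side. Hence $\E(fg)^C\ge1-Cd^2/\kappa^2+\kappa\binom C2d^2\ge1$.
\end{proof}

\subsection{Surprises Lead to Sustained Coalitions}
Let $Q$ be additive. Number the clients so that $b_1\le\dots\le b_M$, and define
\[
\tp(y)=\max\{i:a_i\le y\},
\]
with $\tp(y)=0$ if the set is empty. An interval of times is \emph{clean} if, for each client $i$, it contains a time $u$ with $i\notin S_u$ or $N_u\ge b_i$. An interval that contains a clean interval is clean. If every client is polled during steps $s,\dots,s'-1$, then $[s,s']$ is clean.

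\begin{definition}[Surprise]
For $t\ge1$ and $k\in[M]$, the event $\Sigma(t,k)$ occurs if $\tp(N_t)=k$ and there is a clean interval $[s,t-1]$ throughout which $N_u<a_k$.
\end{definition}

\begin{lemma}\label{lem:surprise}
Let $q=\Pr[\Sigma(t,k)]$. The probability that $S_{t+1}$ is sustained is at least $pq^2/8$ if $p\le1/2$. If $p>1/2$, it is at least $c\,q^{C'}$, where $c,C'>0$ depend only on $p$.
\end{lemma}

\begin{proof}
Assume $q>0$. Whenever the clean interval in the definition exists,
\begin{equation}\label{eq:low}
a_i<a_k\qquad\text{for all }i\in S_{t-1}\cup S_t .
\end{equation}
To see this, take the time $u$ given by cleanness. Either $a_i\le b_i\le N_u$, or $i$ joined at some step $u'\in[u,t-1]$ and $a_i\le N_{u'}$. In particular, $k\notin S_{t-1}\cup S_t$.

On $\Sigma(t,k)$, every member of $S_{t+1}$ has $a_i\le N_t$, so $S_{t+1}\subseteq[k]$. Define
\[
R=\Sigma(t,k)\cap\{N(S_{t+1}\setminus\{k\})\ge a_k\}.
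\]
If $R$ occurs and $k$ is polled at step $t$, then $k$ joins and $N_{t+1}\ge a_k+n_k\ge b_k$. So $S_{t+1}$ is sustained. This poll is independent of $R$, so the probability we want is at least $p\Pr[R]$.

\paragraph{Case 1: $p\le1/2$.}
Generate the process as follows. At each step, each client independently receives the mark $\uparrow$ with probability $p$, the mark $\downarrow$ with probability $p$, and no mark otherwise. An outsider is polled on $\uparrow$ and a member on $\downarrow$. This does not change the law of the run.

Let $F=\{i:a_i<a_k<b_i\}$, and let $x(u)\in\{0,1\}^F$ indicate membership at time $u$. Define a second process $y(u)\in\{0,1\}^F$. It starts from an independent uniform vector, and a coordinate is set to $1$ on $\uparrow$ and to $0$ on $\downarrow$. Its coordinates flip independently with probability $p$, and $y(t)$ is uniform.

On $\Sigma(t,k)$, we have $x(t)\le y(t)$. Indeed, each $i\in F$ has $N_u<b_i$ throughout the clean interval, so $x_i(u)=0$ at some time in it. After that, through time $t$, the mark $\downarrow$ makes $x_i=0$, the mark $\uparrow$ makes $y_i=1$, and the absence of a mark changes neither.

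For independent Bernoulli variables $\xi_i$ with mean $p$, put
\[
g(x)=\Pr\Big[\sum_{i\in F}n_i(1-2x_i)\xi_i\ge0\Big].
\]
This function is non-increasing in $x$. On $\Sigma(t,k)$, members of $S_t$ outside $F$ have $b_i\le a_k\le N_t$ by \eqref{eq:low}, so they stay. Outsiders in $F$ join if polled, and members in $F$ can leave only if polled. Hence, on $\Sigma(t,k)$, the probability of $R$ given everything up to time $t$ is at least $g(x(t))\ge g(y(t))$.

It remains to show that $g(y(t))$ is rarely small. Write $y=y(t)$ and $y'=y(t+1)$, so that $g(y)=\Pr[n\cdot y'\ge n\cdot y\mid y]$. Let $D=\{x:g(x)<q/4\}$ have uniform measure $\mu$. The transition matrix of $y$ is symmetric, and its eigenvalues are powers of $1-2p\ge0$. Therefore $\Pr[y,y'\in D]\ge\mu^2$. Since $(y,y')$ is exchangeable,
\[
\mu^2/2\le\Pr[y,y'\in D,\ n\cdot y'\ge n\cdot y]\le\mu q/4 .
\]
So $\mu\le q/2$, and $\Pr[R]\ge(q-\mu)q/4\ge q^2/8$.

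\paragraph{Case 2: $p>1/2$.}
Condition on a history up to time $t-1$ for which the clean interval exists. Let $V$ be the set of clients who want to move at time $t-1$. All of them have $a_i<a_k$: the members by \eqref{eq:low}, and the outsiders because $a_i\le N_{t-1}$. For $i\in V$, put $w_i=n_i$ if $i$ is an outsider and $w_i=-n_i$ if it is a member. Let $z=a_k-N_{t-1}>0$.

Let $\xi,\xi'\in\{0,1\}^V$ be the polls at steps $t-1$ and $t$, so that $N_t=N_{t-1}+w\cdot\xi$. The surprise is now an event $\{\xi\in\mathcal A\}$ on which $w\cdot\xi\ge z$. Let $\tilde q$ be its conditional probability. With $\oplus$ denoting addition modulo $2$, define
\[
\eta_i=\begin{cases}\xi_i'&\text{if }0<w_i\le z,\\ \xi_i\oplus\xi_i'&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:eta}
\xi\in\mathcal A\quad\Longrightarrow\quad N(S_{t+1}\setminus\{k\})\ge N_{t-1}+w\cdot\eta .
\end{equation}
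Members of $S_{t-1}$ outside $V$ stay at both steps, because $N_t>N_{t-1}$. Outsiders not in $V$ can only add to the total. A client in $V$ who is out at time $t$ joins if polled, and one who is in can leave only if polled. So each $i\in V$ changes the total by at least $w_i(\xi_i\oplus\xi_i')$. If $0<w_i\le z$, then also $b_i\le a_i+n_i\le N_{t-1}+z\le N_t$, so $i\in S_{t+1}$ whenever $\xi_i'=1$. This proves \eqref{eq:eta}.

Next we show that
\begin{equation}\label{eq:thin}
\Pr[w\cdot\eta\ge z]\ge c_1\tilde q
\end{equation}
for some $c_1>0$ depending only on $p$. The $\eta_i$ are independent. They have mean $p$ if $0<w_i\le z$, and mean $\rho p$ otherwise, where $\rho=2(1-p)\in(0,1)$.
\begin{itemize}
\item Suppose no $w_j$ exceeds $z$. Passing from $\xi$ to $\eta$ then lowers the means only of coordinates with negative weight. So $\Pr[w\cdot\eta\ge z]\ge\Pr[w\cdot\xi\ge z]\ge\tilde q$.
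\item Suppose $w_j>z$ for some $j$. Let $\zeta_i$ be fresh independent Bernoulli variables with mean $\rho$. Then $w\cdot\eta$ stochastically dominates $\sum_iw_i\xi_i\zeta_i$. With probability at least $\tilde q$, we have $\sum_{i\ne j}w_i\xi_i\ge z-w_j$. Given this, Lemma~\ref{lem:fourth} shows that with probability at least $\rho(1-\rho)/8$,
\[
\sum_{i\ne j}w_i\xi_i\zeta_i\ge\rho(z-w_j)\ge z-w_j .
\]
Independently, $\xi_j\zeta_j=1$ with probability $\rho p$.
\end{itemize}
This proves \eqref{eq:thin}.

The pairs $(\xi_i,\eta_i)$ are independent and take each of the four values with probability at least $(1-p)^2$. By \eqref{eq:eta}, \eqref{eq:thin} and Lemma~\ref{lem:reverse}, the conditional probability of $R$ is at least $(c_1\tilde q^{\,2})^C$, with $C$ depending only on $p$. Set $\tilde q=0$ for all other histories, so that $\E\tilde q=q$. Jensen's inequality gives $\Pr[R]\ge c_1^Cq^{2C}$.
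\end{proof}

\subsection{Proofs of the Theorems}

\paragraph{Proof of Theorem~\ref{thm:add}(c).}
Let $W$ be the least positive integer with $2M(5M+6)W(1-p)^W\le1$, and let $T=(5M+6)W$. Then $W=O(p^{-1}\log(M/p))$, and by minimality
\begin{equation}\label{eq:W}
(1-p)^W\ge\frac{1-p}{2MT}.
\end{equation}
Let $\mathcal G$ be the event that every client is polled in every block of $W$ consecutive steps among $0,\dots,T-1$. A union bound gives $\Pr[\mathcal G]\ge1/2$. Let $\mathcal E$ be the event that $S_T$ is sustained or that some $\Sigma(t,k)$ with $t\le T$ occurs.

For $k\in[M]$ and $0\le s<t\le T$ with $t-s\le5W$, the \emph{$(k,s,t)$-modification} of a polling sequence polls $k$ at step $s$, does not poll $k$ at steps $s+1,\dots,t-1$, and changes nothing else. We claim that every sequence in $\mathcal G$ either lies in $\mathcal E$ or has a modification in $\mathcal E$.

Fix a sequence in $\mathcal G\setminus\mathcal E$. For $W\le t\le T$, put
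\[
k_t=\max_{u\in[t-W,t]}\tp(N_u).
\]
Each $i\in S_t$ was in $H(S_u)$ at its last poll $u\in[t-W,t-1]$, so $a_i\le N_u$. Hence $S_t\subseteq[k_t]$. If $k_t>k_{t-1}$, then $\Sigma(t,k_t)$ occurs, with clean interval $[t-1-W,t-1]$. So $k_t$ is non-increasing. It decreases at most $M$ times, and $T-W=5W(M+1)$. Therefore it equals a constant $k$ on some interval $[t_0,t_0+5W]\subseteq[W,T]$. We have $k\ge1$, since the empty coalition is sustained.

For $u\in\{t_0+2W,\,t_0+5W\}$, some $v\in[u-W,u]$ has $N_v\ge a_k$. If $k\notin S_v$, then $k\in H(S_v)$. If $k\in S_v$, then $k$ wanted to participate at its last poll, at most $W$ steps earlier. So there are times
\[
s\in[t_0,t_0+2W],\qquad t\in[t_0+3W,t_0+5W],\qquad\text{with }k\in H(S_s)\cap H(S_t).
\]
Let $(S'_u)$ be the run under the $(k,s,t)$-modification, with totals $N'_u$. It agrees with $(S_u)$ up to time $s$, and $k\in S'_u$ for $s<u\le t$. Since $H$ preserves inclusion, induction gives $S'_u\supseteq S_u$ for $u\le t$. Thus $k$ belongs to both $S'_t$ and $H(S'_t)$, which means $N'_t\ge b_k$. There are two cases.
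\begin{itemize}
\item If $\tp(N'_u)\le k$ for all $u\in[t_0,t-1]$, then $S'_t\subseteq[k]$. So $S'_t$ is sustained, and by Lemma~\ref{lem:mono} so is $S'_T$.
\item Otherwise, take the first $u\in[t_0,t-1]$ with $k':=\tp(N'_u)>k$. Then $u>s\ge t_0$, and the modified total is below $a_{k'}$ throughout $[t_0-W,u-1]$. This interval contains $[t_0-W,t_0]$, which is clean in both runs. So $\Sigma(u,k')$ occurs in the modified run.
\end{itemize}
This proves the claim.

For fixed $(k,s,t)$, the modified sequence has the law of the original one conditioned on an event of probability at least $p(1-p)^{5W}$. There are at most $MT^2$ modifications, so
\[
\frac12\le\Pr[\mathcal G]\le\Pr[\mathcal E]\Big(1+\frac{MT^2}{p(1-p)^{5W}}\Big).
\]
By \eqref{eq:W}, $\Pr[\mathcal E]\ge p(1-p)^5/(128M^6T^7)$.

The event $\mathcal E$ is a union of $MT+1$ events, one of which has probability at least $\Pr[\mathcal E]/(MT+1)$. By Lemmas~\ref{lem:mono} and~\ref{lem:surprise}, $S_{T+1}$ is sustained with probability at least $\epsilon=M^{-O(1)}$, where the constant depends only on $p$. For $p\le1/2$, we may take $\epsilon=(p/M)^{O(1)}$ with an absolute constant.

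This bound holds for every initial coalition. By the Markov property, the expected time to reach a sustained coalition is at most $(T+1)/\epsilon$. After that nobody leaves, and each step adds a client with probability at least $p$ until an equilibrium is reached. The total expected time is at most $(T+1)/\epsilon+M/p$. \qed

\paragraph{Proof of Theorem~\ref{thm:wave}.}
Let $M=m^2$, and split the clients into groups $G_0,\dots,G_{m-1}$ of size $m$, with indices modulo $m$. Put $\gamma=p-p^2/2$ and $\delta=p^2/8$. All thresholds are $1$. Let $Q(S)=1$ if some $j$ has $|S\cap G_j|\ge\gamma m$ and $S\cap G_{j+1}\ne\emptyset$. Let $Q(S)=0$ otherwise. This function is monotone.

Call time $t$ \emph{typical} if $G_t$ has between $(p-\delta)m$ and $(p+\delta)m$ members, $G_{t+1}$ has none, and every other group has fewer than $\gamma m-1$. At a typical time, $Q(S_t)=0$ and $H(S_t)=G_{t+1}$, so $S_t$ is not an equilibrium. Let $S_0$ consist of $\lfloor pm\rfloor$ clients of $G_0$. Time $0$ is then typical for large $m$.

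Suppose times $0,\dots,t$ are typical. Time $t+1$ can fail to be typical in only three ways.
\begin{itemize}
\item The number of clients joining from $G_{t+1}$ differs from $pm$ by more than $\delta m$. By Hoeffding's inequality, this has probability at most $2e^{-2\delta^2m}$.
\item At least $\gamma m-1$ members of $G_t$ remain. For large $m$, this exceeds the mean by at least $\delta m$, since $(1-p)(p+\delta)+\delta\le\gamma-p^2/4$. So it has probability at most $e^{-2\delta^2m}$.
\item The group $G_{t+2}$ has a member. This is impossible if $t<m-2$. Otherwise it requires some client of that group to go unpolled at all steps $t-m+2,\dots,t$, an event of unconditional probability at most $m(1-p)^{m-1}$.
\end{itemize}
Thus, for each $t$, the first atypical time equals $t+1$ with probability at most $e^{-cm}$, where $c=c(p)>0$. With probability at least $1/2$, all times up to $e^{cm}/2$ are typical. For $p=1$, the same construction gives $S_t=G_t$ for all $t$. \qed

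\end{document}
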